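\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{Remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\op}{{}^{o}}
\allowdisplaybreaks
\title{Robust Epstein--Zin Consumption and Investment with a Constant Entropy Penalty:\\ Caution, Overinvestment and Gambling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} This paper studies the finite horizon consumption and portfolio problem of an Epstein--Zin investor with a bequest motive, risk aversion $\gamma\ne1$ and elasticity of intertemporal substitution $\psi\ne1$. She guards against misspecification through the constant entropy penalty of Anderson, Hansen and Sargent, with no homothetic rescaling. We prove that an optimal strategy exists in every It\^o market with one stock and a constant positive interest rate if and only if $\gamma<1$ or $\gamma\psi\le1$. No moment condition on the Sharpe ratio is needed. For markets whose Sharpe ratio is driven by noise independent of the stock's, we find the sharp bound on her stock position. If $\gamma\psi\le1$, she never needs more than the Merton weight. If $\gamma<1<\gamma\psi$, she never needs more than $\gamma\psi$ times that weight, and no smaller factor works. If $\gamma>1$ and $\gamma\psi>1$, no factor works: in a market with deterministic time-dependent coefficients, she strictly gains by betting on a stock with zero excess return.

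\textbf{Key words:} stochastic differential utility, robust control, relative entropy, incomplete market, comparative risk aversion, Heston model.

\section{Introduction}

The continuous time theory of consumption and investment began with Merton \cite{Merton}. The recursive utility of Epstein and Zin \cite{EZ}, and its continuous time version by Duffie and Epstein \cite{DE}, later separated the relative risk aversion $\gamma$ from the elasticity of intertemporal substitution $\psi$. The resulting portfolio problem was treated with utility gradients by Schroder and Skiadas \cite{SS}, with dynamic programming by Kraft, Seifried and Steffensen \cite{KSS}, and with backward stochastic differential equations (BSDEs) by Xing \cite{Xing}. See Bayraktar and Lawless \cite{BL} and Tai \cite{Tai} for recent work on the infinite horizon.

Anderson, Hansen and Sargent \cite{AHS} considered an investor who distrusts her model. An adversary adds a drift $h$ to the Brownian motion and pays the entropy cost $|h|^2/(2\eta)$, where $\eta>0$ is a constant. With power utility this penalty destroys homogeneity in wealth. Trojani and Vanini \cite{TV} review perturbation methods for robust portfolio problems. Maenhout \cite{Mae} restored homogeneity by dividing $\eta$ by the value function. This device has become standard, although it changes the preferences, as Pathak \cite{Pathak} stressed.

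Our starting point is Pu and Zhang \cite{PZ}. They formulate the robust problem with an Epstein--Zin aggregator and a parameter $\eta>0$, and give a verification theorem which assumes a smooth solution of the dynamic programming equation. They then adopt Maenhout's scaling and solve a Heston model under an algebraic restriction on $\psi$. In their figures the robust investor holds less stock than the non-robust one, as one would expect.

In this paper $\eta$ stays constant. We ask whether an optimal strategy exists, and whether the robust investor is really the more cautious one. The horizon is finite, the bequest weight is positive, $\gamma,\psi\neq1$, and the utility of unbounded plans is defined by monotone limits. The answers are as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & optimal strategy & risk aversion in wealth & stock position\\ \hline
$\gamma\psi\le1$ & always exists & at least $\gamma$ & at most Merton\\
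$\gamma<1<\gamma\psi$ & always exists & at least $1/\psi$ & at most $\gamma\psi\times$Merton\\
$\gamma>1,\ \gamma\psi>1$ & may not exist & may be negative & no such bound
\end{tabular}
\end{center}
Both constants in the second row are sharp. Existence and risk aversion concern all It\^o markets with one stock, a constant positive interest rate and a pathwise square integrable Sharpe ratio. The last column concerns markets whose Sharpe ratio is driven by noise independent of the stock's, and says that some optimal strategy obeys the bound.

The explicit solutions of \cite{PZ} all have parameters in the first row (Remark \ref{rem:PZ}). The usual long-run risk calibration, $\gamma=10$ and $\psi=1.5$ in Bansal and Yaron \cite{BY}, lies in the third. There a poor investor distrusts a future risk premium much more than a rich one does. Saving then has increasing returns, and the investor gambles to cross the region where this happens.

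The closest existence results that we know are those of Faidi, Matoussi and Mnif \cite{FMM} and Matoussi, Mezghani and Mnif \cite{MMM}. They treat the constant penalty with time-additive utility, under exponential integrability conditions on the admissible plans. Heyne, Kupper and Tangpi \cite{HKT} maximize a concave BSDE utility of terminal wealth under a Muckenhoupt condition on the market. Here a uniform truncation estimate replaces such assumptions.

For expected utility of terminal wealth and deterministic coefficients, portfolios were compared by Borell \cite{Borell} and Xia \cite{Xia}. Our bound comes from projecting a strategy on a new Brownian motion, which needs no regularity of the value function. Gollier \cite{Gollier} showed in a static model that ambiguity aversion can raise the demand for an asset. His investor still rejects fair bets. Kimball and Weil \cite{KW} noted that a saving problem with recursive utility need not be concave, and gambling across a non-concave stretch of utility goes back to Friedman and Savage \cite{FS}.

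Section 2 constructs the robust utility and proves a verification theorem. Section 3 introduces the market, states the main theorems and proves the positive one. Section 4 applies it to the Heston model and constructs the markets that prove sharpness.

\section{Robust utility and verification theorem}

Let $\BB=(B,\hat B)$ be a Brownian motion on $[0,T]$, with $B$ scalar and $\hat B$ of any finite dimension. Let $(\mathscr F_t)$ be its augmented filtration and $\E_t=\E[\,\cdot\,|\mathscr F_t]$. Fix $\delta,\eta>0$ and $\gamma,\psi\in(0,\infty)\setminus\{1\}$, and put
\[
\phi=\frac1\psi,\quad \theta=\frac{1-\gamma}{1-\phi},\quad R=\min\{\gamma,\phi\},\quad u_\beta(x)=\frac{x^{1-\beta}}{1-\beta},\quad \D=u_\gamma((0,\infty)).
\]
For $v=u_\gamma(U)\in\D$ the Epstein--Zin aggregator is
\[
f(c,v)=\delta\theta v\Big[\Big(\frac{u_\gamma(c)}{v}\Big)^{1/\theta}-1\Big]=\delta U^{1-\gamma}\,\frac{(c/U)^{1-\phi}-1}{1-\phi}.
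\]
A \emph{plan} $(c,\xi)$ consists of a progressive process $c\ge0$ and an $\mathscr F_T$-measurable $\xi\ge0$. It is \emph{regular} if both take values in some interval $[a,k]\subset(0,\infty)$. Consider the BSDE
\begin{equation}\label{V}
dV_t=-\Big(f(c_t,V_t)-\frac\eta2|Z_t|^2\Big)dt+Z_t\cdot d\BB_t,\qquad V_T=u_\gamma(\xi).
\end{equation}
A continuous process is a \emph{subsolution} (\emph{supersolution}) if it obeys these dynamics with an added nondecreasing (nonincreasing) process.

We use two ordinally equivalent forms in the sense of \cite{DE}. Write $V=u_\gamma(U)$, $N=\N(U):=-e^{-\eta u_\gamma(U)}$ and $W=u_R(U)$. By It\^o's formula, with $Z$ denoting the respective integrand,
\begin{align}
dN&=-g(c,N)\,dt+Z\cdot d\BB,& g&=\eta|N|f(c,V),\label{N}\\
dW&=-G(u_R(c),W,Z)\,dt+Z\cdot d\BB,& G&=U^{\gamma-R}f(c,V)-\tfrac12\Theta(W)|Z|^2,\label{W}
\end{align}
where $\Theta(W)=(\gamma-R+\eta U^{1-\gamma})U^{R-1}>0$. Sub- and supersolutions correspond under these changes of variable. If $R=\phi$, the first term of $G$ is $\delta(u_\phi(c)-W)$.

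\begin{theorem}\label{ver}
Let $(c,\xi)$ be a plan with values in $[a,k]$.

(i) Equation \eqref{V} has a unique solution with values in a compact subset of $\D$. It satisfies $a\le U\le k$, and $\int Z\cdot d\BB$ is a BMO martingale. The number $I(c,\xi):=V_0$ is nondecreasing in the plan, and continuous under a.e.\ convergence of plans with values in $[a,k]$.

(ii) Let $V^1,V^2$ be continuous semimartingales with $V^1_\tau\le V^2_\tau$ for a stopping time $\tau$. Suppose that on $\{t<\tau,\ V^1_t>V^2_t\}$ both lie in a fixed compact subset of $\D$, $V^1$ is a subsolution and $V^2$ is a supersolution. Then $V^1\le V^2$ on $[0,\tau]$.

(iii) Consider the distortions $h$ such that $\int h\cdot d\BB$ is BMO and
\[
I^h_t=\E^h_t\Big[\int_t^T\Big(f(c_s,I^h_s)+\frac{|h_s|^2}{2\eta}\Big)ds+u_\gamma(\xi)\Big]
\]
has a solution in a compact subset of $\D$, where $\BB$ has drift $h$ under $\E^h$. Then $I(c,\xi)=\min_hI^h_0$, and $h=-\eta Z$ is a minimizer.
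\end{theorem}

\begin{proof}
(i) Truncate the argument $N$ of $g$ to $[\N(a),\N(k)]$. The driver becomes bounded and Lipschitz, and $g(c,\N(a))\ge0\ge g(c,\N(k))$. The claims follow from the existence, comparison and stability theorems for Lipschitz BSDEs \cite{EPQ}, with uniqueness given by (ii).

(ii) On $\{t<\tau,\ V^1_t>V^2_t\}$, stop at the first later time when $V^1=V^2$. Until then $e^{Cs}(N^1_s-N^2_s)$ is a bounded submartingale for a Lipschitz constant $C$, and it ends at $0$. So the event is null.

(iii) Since $|h|^2/(2\eta)+h\cdot z\ge-\eta|z|^2/2$, each $I^h$ is a supersolution. Equality holds for $h=-\eta z$.
\end{proof}

Part (iii) is the observation of Skiadas \cite{Skiadas}. It identifies $I$ with the inner minimum in problem (P2) of \cite{PZ}, in the weak formulation and with constant $\eta$. We extend $I$ by monotone limits, in the spirit of \cite{HHJ}.

\begin{definition}
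Write $y^{a,k}=(y\vee a)\wedge k$. The robust utility of an arbitrary plan is $I(c,\xi)=\lim_{a\downarrow0}\lim_{k\uparrow\infty}I(c^{a,k},\xi^{a,k})$.
\end{definition}

From \eqref{V} we get the scaling relation
\begin{equation}\label{scale}
I(\lambda c,\lambda\xi;\eta)=\lambda^{1-\gamma}I(c,\xi;\lambda^{1-\gamma}\eta),\qquad\lambda>0.
\end{equation}
The positive results hold under the assumption

(A)~~$\gamma<1$ or $\gamma\psi\le1$.

\begin{lemma}\label{conc}
Under (A), $G(y,w,z)$ is jointly concave. Hence $W_0$ is a concave function of $(u_R(c),u_R(\xi))$ on regular plans.
\end{lemma}

\begin{proof}
The first term of $G$ is $\delta(1-R)w\,m(y/w)$, where $m(s)=(s^{(1-\phi)/(1-R)}-1)/(1-\phi)$. Here $(1-R)w>0$ and $m''$ has the sign of $R-\phi\le0$, so this term is concave. The function $\Theta(w)|z|^2$ is convex whenever $1/\Theta$ is concave. If $R=\gamma$, then $\Theta=\eta$. Otherwise $R=\phi<\gamma<1$ and
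\[
\frac1\Theta=\Big(\frac{\gamma-\phi}{U^{1-\phi}}+\frac{\eta}{(U^{1-\phi})^{1-\theta}}\Big)^{-1},\qquad U^{1-\phi}=(1-\phi)w,\quad 0<\theta<1.
\]
This is a harmonic sum of positive concave functions of $w$, so it is concave. A convex combination of solutions of \eqref{W} is therefore a subsolution, and Theorem \ref{ver}(ii) applies.
\end{proof}

The next lemma removes the need for integrability assumptions on the market.

\begin{lemma}\label{trunc}
Assume (A). Let $\mathcal P$ be a family of regular plans, all bounded below by the same $a>0$, on which $\xi+\int_0^Tc\,dt$ is bounded in probability. Then $\sup_{\mathcal P}I<\infty$ and
\[
\lim_{k\to\infty}\ \sup_{\mathcal P}\ \big(I(c,\xi)-I(c\wedge k,\xi\wedge k)\big)=0.
\]
\end{lemma}

\begin{proof}
Let $(V,Z)$ and $(V^k,Z^k)$ solve \eqref{V} for the two plans.

Step 1: The case $\gamma>1$. Here $\phi\ge\gamma$, $0<\theta\le1$, and $f$ decreases in $v$. Since $U^k\le k$,
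\[
f(c,V^k)-f(c\wedge k,V^k)\le\varepsilon_k:=\delta k^{1-\gamma}/(\phi-1).
\]
So $V^k+|u_\gamma(k)|+\varepsilon_k(T-t)$ is a supersolution for $c$ wherever it is negative. It dominates $V$ by Theorem \ref{ver}(ii), which proves the lemma in this case.

From now on $\gamma<1$. Then $f(c,V)\le\delta U^{1-\gamma}(c/U-1)\le\delta a^{-\gamma}c$. Since $\exp(-\eta(V+\int f\,dt))$ is a martingale,
\[
e^{-\eta V_0}\ge\E\exp\Big(-\eta u_\gamma(\xi)-\eta\delta a^{-\gamma}\int_0^Tc\,dt\Big).
\]
Hence $V_0$ is bounded on $\mathcal P$. Note also that $\bar f(c,v):=f(c,v)/v$ decreases in $v$.

Step 2: A bounded subsolution. Fix $\varrho\in(0,1)$. For $\zeta>0$ put
\[
\chi=\big(1+\zeta e^{-\delta t}v^{1/|\theta|}\big)^{-1},\qquad\Psi(t,v)=\varrho v\chi^{|\theta|}.
\]
Then $\Psi\le v$, $\Psi$ is bounded by a constant $M$, $0<\Psi_v\le\varrho$, and
\[
\frac{v\Psi_v}\Psi=\chi,\qquad\frac{\Psi_t}\Psi=\delta|\theta|(1-\chi),\qquad-\frac{\Psi_{vv}}{\Psi_v}=\Big(1+\frac1{|\theta|}\Big)\frac{1-\chi}v.
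\]
Take $\zeta$ so small that the last ratio is at most $\eta(1-\varrho)$ for $v\ge u_\gamma(a)$, and that $\Psi(0,V_0)\ge\varrho^2V_0$ on $\mathcal P$. Then $\eta\Psi_v+\Psi_{vv}\ge\eta\Psi_v^2$. Using $\bar f(c,\Psi)\ge\bar f(c,\Psi/\varrho)$, we also have
\[
\frac{\Psi_t-\Psi_vf(c,v)+f(c,\Psi)}{\Psi}\ge\delta(|\theta|-\theta)(1-\chi)+\delta\theta\Big(\frac{u_\gamma(c)}v\Big)^{1/\theta}\big(\chi^{-\operatorname{sgn}\theta}-\chi\big)\ge0.
\]
By It\^o's formula, $\tilde V_t=\Psi(t,V_t)$ is a subsolution for $c$, with integrand $\tilde Z=\Psi_vZ$.

Step 3: Comparison of $\tilde V$ and $V^k$. Let $u_\gamma(k)\ge M$, so that $\tilde V_T\le V^k_T$. We may assume $\tilde V_0>V^k_0$. Fix $\varepsilon\in(0,1)$, and let $\tau$ be the first time when $\tilde V=V^k$ or $k^{-\phi}\int_0^tc\,ds=\varepsilon$. On $[0,\tau]$ we have $u_\gamma(a)\le V^k\le\tilde V\le M$. Below, $C$ denotes constants independent of $k$, $\varepsilon$ and the plan. Since $u_\phi(c)-u_\phi(c\wedge k)\le k^{-\phi}c$,
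\begin{equation}\label{fbar}
\bar f(c,\tilde V)\le\bar f(c\wedge k,V^k)+Ck^{-\phi}c\quad\text{on }[0,\tau].
\end{equation}
On this interval $f(c\wedge k,V^k)\ge-C$, and $e^{-\eta V^k}\in[e^{-\eta M},1]$ has drift $\eta e^{-\eta V^k}f(c\wedge k,V^k)$. So $\E_\varsigma\int_\varsigma^\tau|f(c\wedge k,V^k)|dt\le C$ for all stopping times $\varsigma\le\tau$. With \eqref{fbar} and the dynamics of $V^k$ and $\tilde V$, this gives
\[
\E_\varsigma\int_\varsigma^\tau(|Z^k|^2+|\tilde Z|^2)dt\le C.
\]

Put $\Delta=\log(\tilde V/V^k)$, $\tilde z=\tilde Z/\tilde V$, $z=Z^k/V^k$ and $\beta=\frac12(\eta V^k-1)(\tilde z+z)1_{[0,\tau]}$. It\^o's formula, \eqref{fbar} and $\tilde V\ge V^k$ give
\[
d\Delta\ge-Ck^{-\phi}c\,dt+(\tilde z-z)\cdot(d\BB+\beta\,dt)\quad\text{on }[0,\tau].
\]
The BMO norm of $\int\beta\cdot d\BB$ is at most $C$. By the reverse H\"older inequality \cite[Theorem 3.1]{Kaz}, $\mathcal E(-\int\beta\cdot d\BB)_T$ is a probability density whose $L^p$ norm is at most $C$, for some $p>1$ depending only on the BMO bound. Taking expectations with this density,
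\[
\Delta_0\le C\varepsilon+C\,\PP\Big(\int_0^Tc\,dt\ge\varepsilon k^\phi\Big)^{1-1/p}.
\]
Hence $\limsup_k\sup_{\mathcal P}V_0/V_0^k\le\varrho^{-2}e^{C\varepsilon}$. Let $\varepsilon\downarrow0$ and then $\varrho\uparrow1$.
\end{proof}

\section{The market and the robust optimization problem}

\subsection{The market model}

A \emph{market} consists of a horizon $T$, a bond with constant rate $r>0$, and a stock
\[
dP_t=P_t\big[(r+\sigma_t\kappa_t)dt+\sigma_tdB_t\big].
\]
The volatility $\sigma\ge0$ and the Sharpe ratio $\kappa$ are progressive, $\kappa=0$ where $\sigma=0$, and $\int_0^T(\sigma^2+\kappa^2)dt<\infty$ a.s. We call the market \emph{uncorrelated} if $\kappa$ is adapted to the filtration of $\hat B$. This includes deterministic $\kappa$.

Let $\pi$ be the fraction of wealth in the stock and $\vartheta=\sigma\pi X$. A \emph{strategy} is a progressive pair $(c,\vartheta)$ with $c\ge0$, $\vartheta=0$ where $\sigma=0$, and $\int_0^T(c+\vartheta^2)dt<\infty$, such that the wealth
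\[
dX_t=(rX_t-c_t)dt+\vartheta_t(\kappa_tdt+dB_t),\qquad X_0=x>0,
\]
is nonnegative. Fix a bequest weight $b>0$. The strategy \emph{finances} every plan dominated by $(c,bX_T)$. Let $\mathcal C(x)$ be the convex set of plans financed from $x$.

The process $\mathcal E(-\int\kappa\,dB)$ is a local martingale deflator. By \cite[Lemma 3.1]{CCFM}, $(c,\xi)\in\mathcal C(x)$ if and only if
\[
\E\Big[\int_0^Te^{-rt}H_tc_t\,dt+e^{-rT}H_T\,\xi/b\Big]\le x
\]
for every local martingale deflator $H$. So $\mathcal C(x)$ is closed under a.e.\ convergence, and $\xi+\int_0^Tc\,dt$ is bounded in probability on it.

Let $\alpha>0$ solve $\alpha'=r\alpha-1$, $\alpha(T)=1/b$. For any strategy $(c,\vartheta)$,
\begin{equation}\label{reg}
(c+a,\vartheta)\text{ with wealth }X^a=X+a\alpha\text{ finances }(c^{a,k},(bX_T)^{a,k}).
\end{equation}

\subsection{The robust problem and the main theorems}

The investor's problem is
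\[
\mathbf{(P)}\qquad K(x)=\sup_{(c,\vartheta)}I(c,bX_T).
\]
A bet that is resolved at once is valued by the robust investor through the expectation of
\[
J(x)=-e^{-\eta K(x)}.
\]
We say that her \emph{risk aversion is at least} $\beta$ if $J$ is a concave function of $u_\beta(x)$. For the non-robust investor the corresponding index is a multiple of $u_\gamma(x)$, by homogeneity.

Our benchmark portfolio is the Merton weight $\pi^0=\kappa/(\gamma\sigma)$. It is the non-robust rule in the models of \cite{KSS,PZ} when the correlation is zero. A strategy is \emph{$L$-bounded} if $|\pi|\le L|\pi^0|$, that is, $|\vartheta|\le L|\kappa|X/\gamma$. A class of strategies \emph{falls short} if the supremum of $I$ over it is less than $K(x)$.

The following theorems hold for all $\delta,\eta,b>0$.

\begin{theorem}\label{T1}
Assume (A). In every market, $K$ is finite, $\mathbf{(P)}$ has an optimal strategy for every $x>0$, and the risk aversion is at least $R=\min\{\gamma,1/\psi\}$. In an uncorrelated market there is an optimal strategy for which $\pi$ lies between $0$ and $\max\{1,\gamma\psi\}\,\pi^0$.
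\end{theorem}

\begin{theorem}\label{T2}
Let $\gamma<1<\gamma\psi$. Consider markets with $r=\delta$, $\sigma=1$ and a deterministic $\kappa$ taking two positive values. For every $L<\gamma\psi$ there are such a market and an $x$ for which the $L$-bounded strategies fall short. For every $\beta\in(1/\psi,1)$ there is such a market in which the risk aversion is not at least $\beta$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\gamma>1$, $\gamma\psi>1$ and $r=\delta$. There are $1<T_1<T$, $x>0$, $p_0>0$ and constant coefficients on $[T_1,T]$ with the following properties.

(i) If $\sigma=0$ on $[0,T_1)$, then $J$ is not concave.

(ii) If $\sigma=1$ and $\kappa=\kappa_1\in[0,p_0]$ on $[0,T_1)$, then the strategies with $|\pi|\le p_0$ on $[0,T_1)$ fall short. Thus the investor strictly gains from trading a stock with zero excess return. Moreover, for every $L<\infty$ the $L$-bounded strategies fall short when $\kappa_1>0$ is small.

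(iii) If $\sigma=1$, $\kappa=0$ on $[0,1]$ and $\sigma=0$ on $(1,T_1)$, then no optimal strategy exists.
\end{theorem}

\subsection{Optimal consumption and portfolio decisions}

\begin{proof}[Proof of Theorem \ref{T1}]
Step 1: Risk aversion. Let $K^0(x)$ be the supremum of $I$ over the regular plans in $\mathcal C(x)$, and let $\mathcal W(x)$ be the corresponding supremum of $W_0$. Both are finite by \eqref{reg} and Lemma \ref{trunc}.

For $\lambda\in(0,1)$ put $m(y,y')=u_R^{-1}(\lambda u_R(y)+(1-\lambda)u_R(y'))$. This power mean is concave and homogeneous of degree one. So $m(y,y')\le m_1y+m_2y'$, where $(m_1,m_2)=\nabla m(x,x')$, with equality at $(x,x')$. The power mean of a plan in $\mathcal C(x)$ and a plan in $\mathcal C(x')$ therefore belongs to $\mathcal C(m(x,x'))$.

By Lemma \ref{conc}, $\mathcal W$ is concave in $u_R(x)$, hence continuous. By \eqref{reg}, $K^0(x)\le K(x)\le K^0(x+)$, so $K=K^0$. Since $\Theta>0$, $N$ is an increasing concave function of $W$. Thus $J$ is concave in $u_R(x)$.

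Step 2: Existence. Take a maximizing sequence of regular plans in $\mathcal C(x)$. Every sequence of nonnegative measurable functions has forward convex combinations that converge a.e.\ \cite[Lemma A1.1]{DS}. Such combinations $(c_n,\xi_n)$ are still maximizing, by Lemma \ref{conc} and monotonicity. Their limit $(c,\xi)$ lies in $\mathcal C(x)$.

Fix $a>0$. Lemma \ref{trunc} gives $\varepsilon_k\to0$, independent of $n$, such that
\[
I(c_n,\xi_n)\le I(c_n\vee a,\xi_n\vee a)\le I(c_n^{a,k},\xi_n^{a,k})+\varepsilon_k.
\]
Let $n\to\infty$, using Theorem \ref{ver}(i), then $k\to\infty$, and then $a\to0$. We get $I(c,\xi)\ge K(x)$. Any strategy financing $(c,\xi)$ is optimal.

Step 3: Reducing the stock position. Let the market be uncorrelated, and let $(c,\xi)\in\mathcal C(x)$ have values in $[a,k]$. We construct a regular plan that is at least as good and is financed with $\vartheta$ between $0$ and $\kappa X/R$.

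Conditioning on $\hat B$ shows that $\mathcal E(-\int\kappa\,dB)$ defines a probability $\Q$. Since $e^{-rt}X$ is a $\Q$-supermartingale, $X$ is bounded away from $0$. We may also take $X$ bounded, by ceasing to trade once $X\ge k(T+1/b)$. With $p=\vartheta/X$ and $\Pi(p)=p\kappa-Rp^2/2$,
\begin{equation}\label{uX}
du_R(X)=X^{1-R}\big[(r-c/X+\Pi(p))dt+p\,dB\big].
\end{equation}
Let $\tau_j=\inf\{t:\int_0^t\kappa^2ds\ge j\}\wedge T$. As $u_R(X)$ is bounded, \eqref{uX} gives $\E\int_0^{\tau_j}p^2dt<\infty$.

Choose a progressive $\nu\in[0,1]$ such that $\nu p$ is the point nearest to $p$ in the interval with endpoints $0$ and $\kappa/R$. Then $\Pi(\nu p)\ge\Pi(p)$. Add an independent Brownian motion $B''$ to the space and set
\[
B'=\int\nu\,dB+\int\sqrt{1-\nu^2}\,dB''.
\]
Then $(B',\hat B)$ is a Brownian motion in the enlarged filtration. Write $\op H$ for the optional projection on its own filtration, to which $\kappa$ and the $\tau_j$ are adapted. For square integrable $H$, the projections of $\int H\,dB$ and $\int H\,d\hat B$ are $\int\op(\nu H)dB'$ and $\int\op H\,d\hat B$. This follows by testing against stochastic integrals of $(B',\hat B)$. For integrable $H$, the projection of $\int H\,dt$ is $\int\op H\,dt$. Define
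\[
u_R(X')=\op u_R(X),\quad u_R(c')=\op u_R(c),\quad W'=\op W,\quad u_R(\xi')=W'_T.
\]
The plan $(c',\xi')$ is regular, and $\xi'\le bX'_T$.

Let $\mu(H)=\op(X^{1-R}H)/\op(X^{1-R})$, a weighted conditional average, and put $p'=\mu(\nu p)$. Then $p'$ lies between $0$ and $\kappa/R$. Projecting \eqref{uX} up to each $\tau_j$ shows that $X'$ is a wealth process driven by $B'$, with $\vartheta'=p'X'$ and consumption rate
\[
X'\big[\mu(c/X)+\Pi(p')-\mu(\Pi(p))\big]\ \ge\ X'\mu(c/X)\ \ge\ X'\mu\big((c/X)^{1-R}\big)^{1/(1-R)}=c'.
\]
The first inequality uses the concavity of $\Pi$ and $\Pi(\nu p)\ge\Pi(p)$. The second is the power mean inequality.

Write $Z=(Z^1,\hat Z)$ in \eqref{W}. The integrand of $W'$ is $Z'=(\op(\nu Z^1),\op\hat Z)$. Since $G$ decreases in $|z|$ and is concave,
\[
\op G(u_R(c),W,Z)\le G(u_R(c'),W',Z').
\]
So $W'$ is a subsolution for $(c',\xi')$, and $W'_0=W_0$. Hence $I(c',\xi')\ge I(c,\xi)$. All primed objects are functionals of $(B',\hat B)$, and $\kappa$ is a functional of $\hat B$. Substituting $B$ for $B'$ gives the required strategy in the original market.

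Step 4: The bound passes to the limit. By Step 3 we can take a maximizing sequence with $\vartheta_n$ between $0$ and $\kappa X_n/R$. This constraint is preserved by convex combinations. It also gives $\sup_n\E^{\Q}\int_0^{\tau_j}\vartheta_n^2dt<\infty$ for each $j$. By Mazur's lemma, we can arrange in Step 2 that $\vartheta_n\to\vartheta$ in all these norms. Along a subsequence the convergence holds a.e., and the stochastic integrals converge uniformly a.s.

By Fatou's lemma, the wealth $X$ of $(c,\vartheta)$ satisfies $X\ge\limsup_nX_n$. So $(c,\vartheta)$ finances $(c,\xi)$ and obeys the constraint. Finally, $\gamma/R=\max\{1,\gamma\psi\}$.
\end{proof}

\section{Applications: Heston model and markets with a late premium}

\subsection{Heston model}

Let $\sigma=\sqrt Y$ and $\kappa=\bar\lambda\sqrt Y$, where
\[
dY=(\bar\nu-\bar mY)dt+\bar\beta\sqrt Y\big(\rho\,dB+\sqrt{1-\rho^2}\,d\hat B\big),
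\]
with $\bar\nu,\bar m,\bar\beta>0$, $\bar\lambda\in\mathbb R$, $|\rho|\le1$ and $Y_0\ge0$. Since $Y$ is continuous, Theorem \ref{T1} applies.

\begin{corollary}
Under (A), the robust Heston problem has a finite value and an optimal strategy for all these parameters and every horizon. If $\rho=0$, some optimal $\pi$ lies between $0$ and $\bar\lambda/\min\{\gamma,1/\psi\}$.
\end{corollary}

\begin{Remark}\label{rem:PZ}
Let $a_0>0$ be the constant in Maenhout's scaling. The restriction on $\psi$ in \cite{PZ} can be written $(\gamma+a_0)\psi=1-(1-\rho^2)(1-\gamma-a_0)^2$. It forces $\gamma\psi<1$.
\end{Remark}

\subsection{A late period with a high premium}

In the rest of the paper $\gamma\psi>1$, so $R=\phi$, and $r=\delta$. By \eqref{scale}, changing $\eta$ amounts to changing the unit of wealth. It therefore suffices to construct each example for one $\eta$ of our choice.

Let $T=T_1+\ell$, and on $[T_1,T]$ let $\sigma=1$ and $\kappa=\sqrt{2\eta/\ell}$. Denote by $K_1(s)$ the supremum of the utilities of regular plans on $[T_1,T]$ financed from wealth $s$. Let $W_1(s)$ be the same value in the scale $W$. Neither depends on $T_1$.

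Given $\mathscr F_{T_1}$, the remainder of a regular plan is a.s.\ a regular plan financed from $X_{T_1}$. Thus $W_{T_1}\le W_1(X_{T_1})$. Put $\omega_t=e^{-\delta(T_1-t)}$. Dropping the term with $\Theta>0$ in \eqref{W}, we get for every regular plan
\begin{equation}\label{lin}
W_t\le\E_t\Big[\int_t^{T_1}\delta e^{-\delta(t'-t)}u_\phi(c_{t'})dt'+\omega_tW_1(X_{T_1})\Big],\qquad t\le T_1.
\end{equation}

\begin{lemma}\label{late}
(i) There is $C_0=C_0(\delta,\psi,b)$ such that $K_1(s)\le u_\gamma(be^{C_0\ell}s)+1$. Moreover $u_\gamma(b_0s)\le K_1(s)\le u_\gamma(b_1s)$ for some $b_0,b_1\in(0,\infty)$ depending on $\eta$ and $\ell$.

(ii) If $\varepsilon\in(0,1)$, $0<s'<k$ and $s>s'+ke^{-\varepsilon^2\eta}$, then
\[
\liminf_{\ell\to0}K_1(s)\ge\min\big\{u_\gamma(bk),\ u_\gamma(bs')+(1-\varepsilon)^2\big\}-\frac{\log2}\eta.
\]
\end{lemma}

\begin{proof}
(i) Let $X$ finance a regular plan, so that it is bounded away from $0$. Put $b(t)=be^{C_0(T-t)}$, $y=(b(t)X)^{1-\gamma}$ and
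\[
\bar V=u_\gamma(b(t)X)+(T-t)/\ell.
\]
Where $\bar V=u_\gamma(\bar U)\in\D$ we have $\bar U\ge b(t)X$. Maximizing over $c$ gives
\[
f(c,\bar V)-\frac{cy}X\le\frac{\delta^\psi(y/X)^{1-\psi}\bar U^{1-\gamma\psi}}{\psi-1}-\frac{\delta\bar U^{1-\gamma}}{1-\phi}\le C_1y.
\]
Here $C_1=\delta^\psi b^{1-\psi}/(\psi-1)$ if $\psi>1$, and $C_1=\delta/(\phi-1)$ if $\psi<1$, in which case $\gamma>1$.

Take $C_0=r+C_1$. Since $y\pi\kappa-\eta y^2\pi^2/2\le\kappa^2/(2\eta)=1/\ell$, It\^o's formula shows that $\bar V$ is a supersolution where it lies in $\D$. Theorem \ref{ver}(ii) gives the first bound. Using $\pi\kappa-\gamma\pi^2/2\le\kappa^2/(2\gamma)$ instead, $u_\gamma(b(t)e^{\kappa^2(T-t)/(2\gamma)}X)$ is also a supersolution, which gives $b_1$. Constant plans give $b_0$.

(ii) Let $A=\{B_T-B_{T_1}>-(1-\varepsilon)\kappa\ell\}$. The Gaussian tail bound gives $\PP(A^c)\le e^{-(1-\varepsilon)^2\eta}$, and $\Q(A)\le e^{-\varepsilon^2\eta}$ for the risk-neutral measure. Consume at rate $1$ and replicate $X_T=k1_A+s'1_{A^c}$. For small $\ell$ this costs less than $s$. The driver of \eqref{N} is bounded, so
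\[
-N_{T_1}\le e^{-\eta u_\gamma(bk)}+e^{-\eta(u_\gamma(bs')+(1-\varepsilon)^2)}+O(\ell).\qedhere
\]
\end{proof}

\subsection{Overinvestment when $\gamma<1<\gamma\psi$}

A distant premium adds a nearly constant amount to $W$. Early risks are small compared with this amount, so the investor treats them as if her risk aversion were $\phi$.

\begin{proof}[Proof of Theorem \ref{T2}]
Step 1: The market. On $[0,T_1)$ let $\sigma=1$ and $\kappa=\kappa_1>0$. For $L\le\infty$ put
\[
\nu_L=\delta-(\psi-1)\max_{|p|\le L\kappa_1/\gamma}\Big(p\kappa_1-\frac{\phi p^2}2\Big),\qquad A_L=\delta\nu_L^{-\phi}.
\]
Fix $\kappa_1$ so small that $\nu_\infty>0$. Then $A_L<A_\infty$ for $L<\gamma\psi$. For $L$-bounded strategies, It\^o's formula gives Merton's bounds
\begin{equation}\label{mer}
\E\int_0^{T_1}\delta e^{-\delta t}u_\phi(c)dt\le A_Lu_\phi(x),\qquad\omega_0\E u_\phi(X_{T_1})\le e^{-\phi\nu_LT_1}u_\phi(x).
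\end{equation}
The number $A_\infty u_\phi(x)$ is the value of Merton's infinite horizon problem \cite{Merton}.

We let $\eta\to\infty$ with $T_1=\sqrt\eta$. Apply Lemma \ref{late}(ii) with $s=2s'=\exp(-\eta^{3/4})$, $\varepsilon=\eta^{-1/16}$ and $u_\gamma(bk)=1$. We can then choose $\ell=\ell(\eta)\le1$ so that
\begin{equation}\label{flat}
W_1(\exp(-\eta^{3/4}))\ge w':=w_1-o(1),
\end{equation}
where $w_1>0$ is the value of $W$ corresponding to $V=1$. For fixed $y>0$ take $x=y\,\omega_0^{1/(1-\phi)}$. Let $\mathcal W_L(x)$ be the value over $L$-bounded strategies, in the scale $W$.

Step 2: Upper bound. By Lemma \ref{late}(i), $W_1(s)\le w_1+\varepsilon+C_\varepsilon u_\phi(s)$ for every $\varepsilon>0$, uniformly in $\eta$. From \eqref{reg}, \eqref{lin} and \eqref{mer},
\begin{equation}\label{up}
\limsup_{\eta\to\infty}\ \mathcal W_L(x)/\omega_0\le w_1+A_Lu_\phi(y).
\end{equation}

Step 3: Lower bound. Fix $A<A_\infty$. By truncating Merton's optimal consumption we find $T_0$, $x_0<1$ and a rate $c^0$ on $[0,T_0]$, bounded above and away from $0$ and financed from $x_0$, such that
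\[
\E\int_0^{T_0}\delta e^{-\delta t}u_\phi(c^0)dt>Au_\phi(1).
\]
Consume $xc^0$ until $T_0$. Keep $(1-x_0)x$ in the bond, consume its interest on $[T_0,T_1]$, and then invest it nearly optimally. For large $\eta$ this reserve exceeds $\exp(-\eta^{3/4})$. So \eqref{flat} gives a regular plan with $W_{T_0}\ge\omega_{T_0}w'$, after adjusting the $o(1)$ term.

For $\zeta>0$ let $Y^\zeta$ be the bounded solution of
\[
dY=-\Big(\delta u_\phi(c^0)-\delta Y-\frac\zeta2|Z|^2\Big)dt+Z\cdot d\BB,\qquad Y_{T_0}=0,
\]
obtained by an exponential transform as in Theorem \ref{ver}. It is nonnegative and bounded uniformly in $\zeta$. It\^o's formula for $Y^2$ bounds $\E\int|Z|^2dt$ uniformly. Hence $Y_0^\zeta\ge Au_\phi(1)$ for small $\zeta$.

Since $\Theta$ is decreasing, $\omega_tw'+x^{1-\phi}Y^\zeta_t$ is a subsolution of \eqref{W} on $[0,T_0]$ provided that
\[
\zeta\ge x^{1-\phi}\Theta(\omega_0w')=y^{1-\phi}\,\frac{\gamma-\phi+\eta((1-\phi)\omega_0w')^\theta}{(1-\phi)w'}.
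\]
As $\eta\omega_0^\theta\to0$, the right side tends to a constant multiple of $y^{1-\phi}$. So for all small $y$,
\begin{equation}\label{low}
\liminf_{\eta\to\infty}\ \mathcal W_\infty(x)/\omega_0\ge w_1+Au_\phi(y).
\end{equation}

Step 4: Conclusion. For $L<\gamma\psi$, take $A>A_L$ and compare \eqref{up} with \eqref{low}. The $L$-bounded strategies fall short.

Suppose that the risk aversion were at least $\beta>\phi$ in all these markets. Since $\eta K(x)\to0$, $J(x)+1$ is asymptotic to a positive multiple of $\mathcal W_\infty(x)^\theta$, the multiple being independent of $y$. Thus any subsequential pointwise limit $\Lambda(y)$ of the monotone functions $(\mathcal W_\infty(x)/\omega_0)^\theta$ is concave in $u_\beta(y)$. By \eqref{up} and \eqref{low}, $(\Lambda(\lambda y)-w_1^\theta)/y^{1-\phi}$ tends to a positive multiple of $\lambda^{1-\phi}$ as $y\to0$. This limit is strictly convex in $u_\beta(\lambda)$, a contradiction.
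\end{proof}

\subsection{Gambling when $\gamma>1$ and $\gamma\psi>1$}

\begin{proof}[Proof of Theorem \ref{T3}]
Step 1: $W_1$ is not concave. Define $s_0$ by $u_\gamma(bs_0)=-1$. By Lemma \ref{late}, for $s<s_0$ we have $K_1(s)\to u_\gamma(bs)+1$ as $\ell\to0$ and then $\eta\to\infty$. In the scale $W$ this limit has derivative $U^{\gamma-\phi}b^{1-\gamma}s^{-\gamma}$, where $U\to\infty$ as $s\uparrow s_0$. So it violates concavity at some three points of $(0,s_0)$. Fix $\eta$ and $\ell$ such that $W_1$ does too.

Put $w(s)=W_1(s+)$ for $s\ge0$. This function is nondecreasing, upper semicontinuous and not concave on $(0,\infty)$, and $u_\phi(b_0s)\le w(s)\le u_\phi(b_1s)$.

Step 2: The problem without early trading. For $\omega\in(0,1)$ and $y>0$ let
\[
D_\omega(y)=\max\big\{(1-\omega)u_\phi(c)+\omega w(s):\ c,s\ge0,\ (1-\omega)c/\delta+\omega s=y\big\}.
\]
The choice $s=y$ gives $D_\omega(y)\ge(1-\omega)u_\phi(\delta y)+\omega u_\phi(b_0y)$. On the other hand, $c\le\delta y/(1-\omega)$ and $\omega w(s)\le\omega^\phi u_\phi(b_1y)$. Write $D_\omega(y)=u_\phi(U)$. It follows that
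\begin{equation}\label{near}
\frac c{\delta y}\to1,\qquad\frac U{\delta y}\to1\qquad\text{as }\omega\to0,
\end{equation}
uniformly over $y$ and all maximizers.

For small $\omega$, freezing a maximizing $s$ therefore gives a smooth function $D^s$ of $(\omega,y)$ that touches $D$ from below, with $D^s_y=\delta c^{-\phi}$. The derivatives of these functions are locally bounded, so $D$ is locally Lipschitz. Put $j_\omega=\N\circ u_\phi^{-1}\circ D_\omega$.

We claim that $j_\omega$ is not concave for any sufficiently small $\omega$. Suppose that it is concave along a sequence $\omega\to0$. A concave function touched from below by a smooth one is differentiable at that point. So the maximizer $s(y)$ is unique, and hence continuous. We have $s(y)\le y/\omega$. Also $s(y)$ is unbounded: otherwise, since $c^{-\phi}\to0$ as $y\to\infty$, moving to a fixed larger $s$ would be profitable.

Thus any given $\bar s>0$ is the maximizer for some $y$, with some consumption $c_\omega$. For every feasible $s$,
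\[
w(s)-w(\bar s)\le\frac{1-\omega}\omega\Big[u_\phi(c_\omega)-u_\phi\Big(c_\omega-\frac{\delta\omega(s-\bar s)}{1-\omega}\Big)\Big].
\]
Along a subsequence $c_\omega\to c_0\in[0,\infty]$. If $c_0=0$, the right side tends to $-\infty$ for $0<s<\bar s$, which is impossible. So $w(s)\le w(\bar s)+\delta c_0^{-\phi}(s-\bar s)$ for all $s>0$. As $\bar s$ is arbitrary, $w$ is concave, contrary to Step 1.

Step 3: Proof of (i) and (ii). Take $T_1$ so large that $\omega_t$ is small for all $t\le2$, both in the sense of Step 2 and as required in Step 4. Let $j(t,y)=j_{\omega_t}(y)$, and let $\bar J(t,\cdot)$ be its least concave majorant. Fix $x$ with
\[
j(0,x)<\bar J(0,x).
\]
By \eqref{near}, $j$ lies between the concave functions $\N(\delta y/2)$ and $\N(2\delta y)$, which increase from $-\infty$ to $-1$. So every supporting line of $\bar J(t,\cdot)$ has a positive slope $q$. Moreover, each $y$ can be written as
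\begin{equation}\label{chord}
y=\lambda_1y_1+\lambda_2y_2,\qquad\bar J(t,y)=\lambda_1j(t,y_1)+\lambda_2j(t,y_2),
\end{equation}
with convex weights $\lambda_i$ and contact points $y_1\le y_2$ on one supporting line. When $(t,y)$ ranges over a compact set, $q,y_1,y_2$ stay in a compact subset of $(0,\infty)$.

Constant consumption until $T_1$, followed by a nearly optimal regular plan, comes arbitrarily close to the value $j(0,y)$. If there is no trading before $T_1$, then \eqref{reg}, \eqref{lin} and Jensen's inequality in time show that no strategy does better. This proves (i).

Now suppose that $\sigma=1$ and $\kappa=\kappa_1\ge0$ on $[0,1]$, and use \eqref{chord} at $(0,x)$. For small $t'$ choose an event $\{B_{t'}>z\}$ of probability $\lambda_2$. Buy the claim paying $e^{\delta t'}y_2$ on this event and $e^{\delta t'}y_1$ otherwise. It costs at most $x$, because $\kappa_1\ge0$. Until $t'$ consume at the smaller of the two rates chosen for $y_1$ and $y_2$. Then follow the plan for the realized $y_i$. By \eqref{N}, $N_0=\E N_{t'}+O(t')$. Therefore
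\begin{equation}\label{gamble}
J(x)\ge\bar J(0,x).
\end{equation}

In the setting of (ii), let $|\pi|\le p_0$ on $[0,T_1)$. Put $M=\mathcal E(\int\pi(\kappa_1dt+dB))$ and $M^*=\sup_{t\le T_1}M_t$. Since $d(e^{-\delta t}X/M)=-e^{-\delta t}(c/M)dt$,
\[
\int_0^{T_1}e^{-\delta t}c\,dt+\omega_0X_{T_1}\le xM^*.
\]
By \eqref{reg}, \eqref{lin} and Jensen's inequality, the utility in the scale $W$ is at most $\E D_{\omega_0}(xM^*)$. As $p_0\to0$, $M^*\to1$ in $L^2$, uniformly over such $\pi$ and $\kappa_1\le p_0$. The function $D_{\omega_0}$ is continuous and grows at most linearly on $[x,\infty)$. So the bound tends to $D_{\omega_0}(x)$. With \eqref{gamble} this proves (ii).

Step 4: $\bar J$ is a supersolution, strictly so near $(0,x)$. For $n=\N(U)$ and $q>0$ put $\Gamma=\gamma+\eta U^{1-\gamma}$ and $Q=\delta^\psi(q/\N'(U))^{1-\psi}$. Then
\[
g^*(n,q):=\sup_{c>0}\{g(c,n)-cq\}=U\N'(U)\,\frac{Q-\delta\psi}{\psi-1}.
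\]
Using $U\N''/\N'=-\Gamma$ and differentiating twice,
\begin{equation}\label{flux}
U\N'(U)\,g^*_{nn}=Q\,\Gamma(\psi\Gamma-1)+\frac{\psi(\gamma-1)}{\psi-1}(Q-\delta)(\Gamma-\gamma).
\end{equation}
Since $\psi\Gamma-1\ge\gamma\psi-1>0$, this is positive for all $U$ when $q/\N'(U)$ lies in a fixed interval around $\delta$.

At a contact point, $q/\N'(U)=\delta(U/c)^\phi$, which lies in that interval by \eqref{near} if $T_1$ is large. As $\N'$ is monotone, the same holds between two contact points. So $g^*(\cdot,q)$ is strictly convex between $n_1=j(t,y_1)$ and $n_2=j(t,y_2)$.

Direct differentiation shows that each $D^s(\omega_t,y)$ satisfies
\[
D^s_t+\sup_c\{\delta u_\phi(c)-\delta D^s+(\delta y-c)D^s_y\}=0.
\]
Equivalently, $j^s=\N\circ u_\phi^{-1}\circ D^s$ satisfies $j^s_t+\delta yj^s_y+g^*(j^s,j^s_y)=0$.

By \eqref{chord}, $\bar J$ is locally Lipschitz. It is differentiable in $y$, being touched from below by some $j^s$ at contact points and locally affine elsewhere. By concavity, $\bar J_y$ is jointly continuous. Let $\bar J$ be differentiable at $(t,y)$, and let $j^{s_i}$ touch $j$ at $(t,y_i)$. Then $\bar J(\cdot,y)\ge\sum\lambda_ij^{s_i}(\cdot,y_i)$, with equality at $t$. Hence, with $q=\bar J_y$,
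\begin{equation}\label{super}
\bar J_t+\delta yq+g^*(\bar J,q)=g^*\Big(\sum\lambda_in_i,q\Big)-\sum\lambda_ig^*(n_i,q)\le-2\varepsilon1_O.
\end{equation}
Here $O\subset\{t<1\}$ is a small open neighbourhood of $(0,x)$. A constant $\varepsilon>0$ exists because $j<\bar J$ near $(0,x)$, so that on $O$ both contact points stay away from $y$.

Step 5: Proof of (iii). Fix any strategy. Let $\tau$ be the exit time of $(t,X_t)$ from a neighbourhood of $(0,x)$ whose closure lies in $O$. Then $0<\tau\le1$. For small $a$, the process $(t,X^a_t)$ of \eqref{reg} stays in $O$ until $\tau$.

Mollify $\bar J$ and apply It\^o's formula. Drop the second order term, which is nonpositive by concavity, and pass to the limit. Since $\kappa=0$ on $[0,1]$, \eqref{super} shows that
\[
\bar J(t,X^a_t)+\int_0^t\big[g^*(\bar J,\bar J_y)+(c+a)\bar J_y+2\varepsilon1_{\{t'<\tau\}}\big]dt'
\]
is a local supermartingale there.

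Choose $\varepsilon'\in(0,\varepsilon]$ such that $g^*(n,\bar J_y)\le g^*(\bar J,\bar J_y)+\varepsilon$ on $O$ whenever $0\le\bar J-n\le\varepsilon'$. Then
\[
\bar N_t=\bar J(t,X_t^a)-\varepsilon'\,\E_t[(\tau-t)^+]
\]
is a supersolution of \eqref{N} for $c^{a,k}$ on $[0,1]$, and it is bounded below. There is no trading on $(1,T_1)$, so \eqref{lin} gives $N_1\le j(1,X_1^a)\le\bar N_1$ for the truncated plan. By Theorem \ref{ver}(ii), $N_0\le\bar N_0$. Letting $k\to\infty$ and $a\to0$, and using \eqref{gamble},
\[
-e^{-\eta I(c,bX_T)}\le\bar J(0,x)-\varepsilon'\,\E\tau<J(x).
\]
So no strategy is optimal.
\end{proof}

\begin{Remark}
The markets in Theorems \ref{T2} and \ref{T3} have a late Sharpe ratio far above the early one, and they are not calibrated. We do not decide whether overinvestment or non-existence can occur in a Heston model with constant parameters. We also do not address uniqueness of the optimal strategy, or portfolio bounds when $\rho\ne0$.
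\end{Remark}

\end{document}
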